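# The Price of Strong Adaptivity Against Contractions and Proximal Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Against ordinary comparators, parameter-free, dynamic and strongly-adaptive regret bounds can be combined at logarithmic cost. We ask what they cost in Euclidean online linear optimization when the comparator is a function of the learner's own prediction. First, for a given $K<1$, we construct an efficient algorithm that competes on every interval with every sequence of $K$-Lipschitz maps. With unit diameter and gradient bound, its regret is $\tilde O((1+P)^{\beta}n^{1-\beta})$ in any dimension, where $n$ is the length of the interval, $P$ is the path-length of the maps, and $\beta=\arccos(K)/\pi$. Second, every learner with the usual dimension-free strongly-adaptive or optimal dynamic regret suffers regret $T/\mathrm{polylog}(T)$ against $K$-Lipschitz maps, for each fixed $K>0$, already on a ball of polylogarithmic dimension. The same holds against proximal maps, for which gradient descent has regret $O(\sqrt T)$. Finally, for both classes of maps, we determine the entire tradeoff with ordinary interval regret, up to logarithmic factors, on balls of dimension at least $2T$.

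## 1. Strong-Adaptivity and Reactive Comparators

In online linear optimization, a learner picks a point $w_t$ in a convex set $W$, sees a vector $g_t$, and pays $\langle g_t,w_t\rangle$, for $t=1,\dots,T$. In this introduction, the diameter of $W$ and the norms $\|g_t\|$ are bounded by constants. Online gradient descent pays at most $O(\sqrt T)$ more than any fixed point $u$ (Zinkevich, 2003).

Three refinements of this guarantee have received much attention. A *parameter-free* learner has regret $\tilde O(1+\|u\|\sqrt T)$. A *strongly-adaptive* learner has regret $\tilde O(\sqrt n)$ on every interval of length $n$ (Daniely et al., 2015). A learner with optimal *dynamic* regret pays $\tilde O(\sqrt{(1+P)T})$ against moving comparators of path-length $P$ (Zhang et al., 2018). Cutkosky (2020) obtained all three at once by stacking residual learners, each correcting the ones below it. This suggests that adaptivity is essentially free, and that one algorithm can replace gradient descent at every tuning.

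A different way to strengthen regret is to let the comparator react to the learner. For a map $\phi:W\to W$, the $\Phi$-regret of Greenwald & Jafari (2003) measures
$$\sum_{t=1}^T\langle g_t,w_t-\phi(w_t)\rangle .$$
This notion underlies correlated equilibria, and gradient descent already provides a form of it: its regret is $O(\sqrt T)$ against all proximal maps (Cai et al., 2025). Can a learner adapt to time and to its own predictions simultaneously? We answer this for two infinite-dimensional classes, contractions and proximal maps.

**All three guarantees extend to contractions.** Fix $K\in[0,1)$ and set $\beta=\arccos(K)/\pi$. Given $K$ and $T$, our main algorithm (Theorem 8) ensures, for every interval $I$ and all $K$-Lipschitz maps $\phi_t$ of path-length $P_I$,
$$\sum_{t\in I}\langle g_t,w_t-\phi_t(w_t)\rangle\le\tilde O\left((1+P_I)^{\beta}|I|^{1-\beta}\right).$$
Against a fixed map on $[1,T]$ its regret is $\tilde O(1+\|\phi(0)\|T^{1-\beta})$. These bounds do not depend on the dimension, and their exponents are optimal in high dimension. At $K=0$ they are the three guarantees of Cutkosky (2020), with larger logarithmic factors and with $|I|$ in place of $\sum_{t\in I}\|g_t\|^2$.

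**The usual rates cannot be kept.** Any learner with dimension-free $\tilde O(\sqrt n)$ interval regret, or $\tilde O(\sqrt{(1+P)T})$ dynamic regret, has regret $T/\mathrm{polylog}(T)$ against proximal maps. The same is true against $K$-Lipschitz maps for each fixed $K>0$. A ball of dimension $\mathrm{polylog}(T)$ suffices (Corollary 11). So gradient descent has a guarantee that every such adaptive algorithm must lose.

**The exact tradeoffs.** Suppose we want ordinary regret $A(n)$ on all intervals of length $n$, with $A$ nondecreasing, and regret $B$ on $[1,T]$ against a class of maps. On a ball of dimension at least $2T$, this is possible up to logarithmic factors if and only if, for all $n\le T$, we have $A(n)\ge\sqrt n$ and
$$\begin{array}{lll}
K\text{-Lipschitz maps:}& B\ge T^{1-\beta},& A(n)+nB/T\ge n^{1-\beta};\\[2pt]
\text{proximal maps:}& B\ge\sqrt T,& A(n)\ge\min(n,T/B).
\end{array}$$
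These are Theorems 12 and 13. On $[1,T]$ alone, contractions with $K>0$ are the harder class. Yet their optimal rate can be attained on all intervals at once, while that of proximal maps cannot.

Earlier work covers neighboring questions. Blum & Mansour (2007) combine time selection with finitely many modification rules at a cost logarithmic in their number. The reduction of Gordon et al. (2008) needs an ordinary no-regret learner over the class of maps. Recent algorithms handle affine maps with regret $O(d\sqrt T)$ (Anagnostides et al., 2026), and balls of reproducing kernel Hilbert spaces (Farina & Perdomo, 2026). Mixed strategies can compete with all maps, at a rate logarithmic in $T$ (Dagan et al., 2024; Peng & Rubinstein, 2024). Soleymani et al. (2026) extend the proximal guarantee of gradient descent to exact-form deviations.

On the side of adaptivity, Wang et al. (2026) show that optimal interval regret alone does not imply optimal dynamic regret. Daniely et al. (2015) rule out strong adaptivity under bandit feedback. Our proximal tradeoff has the same product form as theirs, but holds with full information.

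The standard route to strong adaptivity averages base learners with an experts algorithm. That analysis does not apply here, because $\phi$ is evaluated at the combined prediction, which no base learner made. We build instead on residual learning, where the effect of $\phi$ telescopes across the layers.

## 2. Setting, Notation, and General Strategy

The domain $W\subset\mathbb R^d$ is closed and convex, contains the origin, and has Euclidean diameter $D$. We write $\Pi$ for projection onto $W$. We assume $\|g_t\|\le1$ and that $T\ge4$ is known. The notation $\tilde O$ hides a factor $C(\log T)^C$ for an absolute constant $C$.

A *$K$-contraction* is a $K$-Lipschitz map from $W$ to $W$, where $0\le K<1$. We always write $\beta=\arccos(K)/\pi\in(0,1/2]$. A *proximal map* has the form
$$w\mapsto\operatorname*{argmin}_{p\in W}\ f(p)+\tfrac12\|p-w\|^2$$
for a proper, lower semicontinuous, convex $f$ on $W$. Both classes contain the constant maps. For maps $\phi_t$ and an interval $I=[a,b]$, let
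$$R_I(\phi)=\sum_{t\in I}\langle g_t,w_t-\phi_t(w_t)\rangle,\qquad P_I=\sum_{t=a}^{b-1}\sup_{w\in W}\|\phi_{t+1}(w)-\phi_t(w)\|.$$
For constant maps these are the usual dynamic regret and path-length.

A *block* is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}$. Two blocks are either nested or disjoint, and every interval is a disjoint union of $O(\log T)$ blocks. When proving upper bounds we rescale to $D=1$. We also append zero losses so that $T=2^\ell$, with $\ell$ above a sufficiently large absolute constant.

We use two earlier results. The first sharpens a reduction of Cutkosky & Orabona (2018).

**Theorem 1** (Cutkosky, 2020, Theorems 2 and 6).

*(a) Given $z,g\in\mathbb R^d$ and $w=\Pi(z)$, one can compute in $O(d)$ time a vector $\hat g$ with $\|\hat g\|\le\|g\|$ and $\langle g,w-u\rangle\le\langle\hat g,z-u\rangle$ for all $u\in W$.*

*(b) On any closed convex domain of diameter $D$, with $\|g_t\|\le1$, there is an algorithm whose regret on every interval $I$ against every fixed point is $\tilde O\big(D\sqrt{1+\sum_{t\in I}\|g_t\|^2}\big)$.*

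Our main algorithm produces unconstrained points $z_t$ and plays $w_t=\Pi(z_t)$. Put $\psi_t=\phi_t\circ\Pi$. For contractions $\phi_t$, these maps are $K$-Lipschitz on $\mathbb R^d$, have values of norm at most $1$, and have the same path-length. By Theorem 1(a),
$$R_I(\phi)\le\hat R_I:=\sum_{t\in I}\langle\hat g_t,z_t-\psi_t(z_t)\rangle .$$
It therefore suffices to bound $\hat R_I$.

### 2.1. Overview of Approach

Our basic learner weights past gradients by a power law. Up to a small cost per round, it earns more than any $K$-Lipschitz function of its own predictions that fixes the origin (Section 3).

We add together copies of this learner with widely separated step sizes, which we call *rungs* (Section 4). A rung is switched on only after the rung below has earned enough to pay for it. If the gradient sums in a block keep growing, we hand the rest of the block to a fresh copy of the whole algorithm, again paid for by earlier earnings.

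As a result, each copy sees only gradients with small sums on all intervals. Its slow rungs are then nearly constant from the viewpoint of its fast ones. This lets us add the rungs without losing a constant factor in $K$, which would change the exponent $\beta$. Section 5 carries out the accounting. Sections 6 and 7 give the lower bounds and the tradeoffs.

## 3. Fractional Residual Learning

Until Theorem 8 we assume $\beta>2/\ell$, since the other case is trivial. Set
$$\sigma=\beta-1/\ell,\qquad\alpha=2\sigma,\qquad\kappa=\cos(\pi\sigma),\qquad\delta=1-K/\kappa .$$
Then $n^{-\sigma}\le2n^{-\beta}$ for $n\le T$. Since $\kappa\ge\sin(\pi/\ell)$ and $\kappa-K\ge(\pi/\ell)\sin(\pi\sigma)$, we also have
$$\kappa\ge2/\ell,\qquad\delta\ge\delta\kappa\ge\ell^{-2}.\tag{1}$$

Define the fractional differencing coefficients (Hosking, 1981) by
$$(1-\zeta)^\alpha=1-\sum_{j\ge1}p_j\zeta^j,\qquad(1-\zeta)^{-\alpha}=\sum_{j\ge0}c_j\zeta^j .$$
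The $p_j$ are positive and sum to one. The binomial series gives
$$c_j=\prod_{i\le j}\Big(1-\frac{1-\alpha}{i}\Big)\le(j+1)^{\alpha-1},\qquad p_j=\frac\alpha j\prod_{i<j}\Big(1-\frac\alpha i\Big)\le j^{-1-\alpha},\tag{2}$$
$$\sum_{j\ge1}p_j\min(j,n)=\prod_{i<n}\Big(1+\frac{1-\alpha}{i}\Big)\le3n^{1-\alpha}.\tag{3}$$
For (3), note that the left side is the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{\alpha-2}$.

For a finitely supported sequence of vectors $(u_t)_{t\in\mathbb Z}$, define the norm $[u]$ by
$$[u]^2=\frac12\sum_{j\ge1}p_j\sum_{t\in\mathbb Z}\|u_t-u_{t-j}\|^2 .$$
Given vectors $h_t$ on an interval $J$, define their *fractional sum* by $Y_t=\sum_{s\in J,\,s\le t}c_{t-s}h_s$ on $J$ and $Y_t=0$ elsewhere. Their *energy* is $\mathcal E_J=[Y]^2$.

The next lemma plays the role that summation by parts plays in Theorem 4 of Cutkosky (2020). It is an instance of the sector condition for Dirichlet forms (Ma & Röckner, 1992). Quadratic norms on comparator sequences are also used by Jacobsen & Orabona (2024).

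**Lemma 2.** *We have $\sum_{t\in J}\langle h_t,Y_t\rangle=\mathcal E_J$. For every $u$ supported on $J$,*
$$\Big|\sum_{t\in J}\langle h_t,u_t\rangle\Big|\le[u]\sqrt{\mathcal E_J}/\kappa .$$

*Proof.* Let $(\Psi u)_t=u_t-\sum_jp_ju_{t-j}$. Expanding the squares shows $[u]^2=\sum_t\langle u_t,(\Psi u)_t\rangle$. Since the two power series are reciprocal, $(\Psi Y)_t=h_t$ on $J$. This gives the first claim.

The operator $\Psi$ has Fourier multiplier $m(\omega)=(1-e^{i\omega})^\alpha$, whose argument lies in $[-\pi\sigma,\pi\sigma]$. Hence $|m|\le\operatorname{Re}m/\kappa$. By Parseval, $[u]^2=\frac1{2\pi}\int\operatorname{Re}m\,\|\hat u\|^2$. Therefore
$$\Big|\sum_t\langle(\Psi Y)_t,u_t\rangle\Big|\le\frac1{2\pi\kappa}\int\operatorname{Re}m\,\|\hat Y\|\|\hat u\|\le\frac{[Y][u]}{\kappa}.\qquad\square$$

To see the use of this lemma, consider the prediction $y_t=-\eta(Y_t-h_t)$, which depends only on earlier rounds. It earns about $\eta\mathcal E_J$. A $K$-Lipschitz map fixing the origin multiplies $[y]$ by at most $K$, so the mapped predictions earn at most about $(K/\kappa)\eta\mathcal E_J$. The surplus $\delta\eta\mathcal E_J$ will pay for adaptivity.

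In a stack of learners, each one faces a map that moves as the others move. The following estimate controls this effect.

**Lemma 3.** *Let $u$ and $f$ be supported on an interval $J$ of length $n\le T$. Let $\rho_t$ be a nondecreasing real sequence with total increase at most $P$ on $J$. Suppose that for all $s,t\in J$,*
$$\|u_t\|\le\|f_t\|+a,\qquad\|u_t-u_s\|\le\|f_t-f_s\|+\xi|t-s|^\sigma+|\rho_t-\rho_s|.$$
*Then $[u]\le[f]+\xi\sqrt{\ell n}+2(a+P)n^{1/2-\sigma}$.*

*Proof.* Apply Minkowski's inequality to the sum defining $[u]$, and bound the squares of the three error terms. By (2), the $\xi$ term contributes at most $\frac12n\xi^2\sum_{j<n}p_jj^\alpha\le\ell n\xi^2$.

At lag $j<n$, the squared increments of $\rho$ within $J$ sum to at most $jP^2$. At any lag $j$, there are $2\min(j,n)$ pairs with exactly one endpoint in $J$. By (3), the other two terms thus contribute at most $\frac32P^2n^{1-\alpha}$ and $3a^2n^{1-\alpha}$. $\square$

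## 4. Stacking the Learners

Set
$$\lambda=\ell^9,\qquad M=\ell^{12},\qquad\eta_k=M^k/T^2,\qquad\Lambda=16\ell\lambda,\qquad H=3\ell\Lambda .$$
For a block $Q$, let $k(Q)$ be the least $k$ with $\eta_k\ge M|Q|^{-\sigma}$. This index is nonincreasing in $|Q|$, and
$$1\le k(Q)<\ell,\qquad M|Q|^{-\sigma}\le\eta_{k(Q)}<M^2|Q|^{-\sigma}.\tag{4}$$

An *instance* of our algorithm is responsible for a block $Q_0$. It adds its corrections to a *background* sequence $x_t$, which is supplied online. We write $\xi$ for a constant with $\|x_t-x_s\|\le\xi|t-s|^\sigma$ on $Q_0$. Nonzero backgrounds are needed only in Section 7.

---

**Algorithm 1** Residual Ladder

**Input:** a block $Q_0$ and a background $x_t$.

Let $h_t=\hat g_t$ on rounds that this instance plays, and $h_t=0$ on rounds that it delegates.

1. *Phases.* Each block $Q\subseteq Q_0$ begins in phase $0$. A phase is *completed* as soon as the sum of $h_t$ over that phase has norm at least $\lambda|Q|^{1-\sigma}$. After phase $k<k(Q)$ is completed, phase $k+1$ starts on the next round of $Q$, if there is one. After phase $k(Q)$ is completed, $Q$ is *exhausted*.
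2. *Episodes.* When $Q$ starts phase $k$, it *requests* rung $k$ from that round to the end of $Q$. Intersecting requests for the same rung are merged. The resulting intervals are the *episodes* of that rung.
3. *Prediction.* If $t$ lies in an episode $J$ of rung $k$, set $y^k_t=-\eta_k\sum_{s\in J,\,s<t}c_{t-s}h_s$. Otherwise set $y^k_t=0$. Unless round $t$ is delegated, output $z_t=x_t+\sum_ky_t^k$.
4. *Delegation.* If some blocks become exhausted in a round, let $Q$ be the largest. Split the remaining rounds of $Q$ into maximal blocks, called the *children* of $Q$. Delegate each child to a new instance with zero background.

---

Rounds $t-1$ and $t$ share an episode exactly when a single request contains both, so the algorithm runs online. The children of $Q$ have distinct lengths smaller than $|Q|$. In particular, the recursion terminates.

We record three properties of episodes.

* **(E1)** Each episode of rung $k+1$ lies in an episode of rung $k$, because the same holds for requests.
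* **(E2)** An episode $J$ of rung $k$ satisfies $\eta_k\le M^2|J|^{-\sigma}$. Indeed, intersecting requests come from nested blocks, so $J$ lies in a single requesting block, and (4) applies.
* **(E3)** If an episode meets a block $I$ and starts before $I$, then it covers $I$, and its rung is at most $k(I)$. Indeed, some request contains both the first round of $I$ and the preceding round. Its block strictly contains $I$, and the request lasts to the end of that block.

Delegation forces regularity on everything that an instance sees.

**Lemma 4.** *Let $J\subseteq Q_0$ be any interval of length $n$, and let $Y$ be the fractional sum of $h$ on $J$. Whatever the background:*

*(a) $\|\sum_{t\in J}h_t\|\le\Lambda n^{1-\sigma}$.*

*(b) For $s,t\in J$, the increments of both $Y$ and $Y-h$ between $s$ and $t$ have norm at most $H|t-s|^\sigma$.*

*(c) $\sqrt{\mathcal E_J}\le2H\sqrt{\ell n}$.*

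*Proof.* (a) A block $Q$ has at most $\ell$ phases, and $h$ vanishes on $Q$ once $Q$ is exhausted. Its prefix sums therefore have norm at most $\ell(\lambda|Q|^{1-\sigma}+1)\le2\ell\lambda|Q|^{1-\sigma}$. The interval $J$ is covered by at most two blocks of length less than $2n$. Its sum within each is a difference of two prefix sums.

(b) Let $m=t-s>0$. Then
$$Y_t-Y_s=\sum_{0\le j<m}c_jh_{t-j}-\sum_{j\ge0,\ s-j\in J}(c_j-c_{j+m})h_{s-j}.$$
We have $c_j-c_{j+1}=(1-\alpha)c_j/(j+1)$. Hence both weight sequences are nonnegative, nonincreasing, and at most $(j+1)^{\alpha-1}\min(1,m/(j+1))$. Split each sum into the ranges $2^i\le j+1<2^{i+1}$. By Abel summation and (a), one range contributes at most
$$2^{i(\alpha-1)}\min(1,m2^{-i})\,\Lambda2^{i(1-\sigma)}\le\Lambda m^\sigma .$$
Thus $\|Y_t-Y_s\|\le2(\ell+1)\Lambda m^\sigma$. Subtracting $h$ adds at most $2$.

(c) The same calculation gives $\|Y_t\|\le Hn^\sigma$. Apply Lemma 3 with $f=0$. $\square$

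Now put $Z^k_t=x_t+\sum_{j\le k}y^j_t$, so that $Z^{-1}=x$. For an initial segment $J$ of an episode of rung $k$, define
$$\Delta_J=\sum_{t\in J}\big\langle h_t,\ y_t^k-\psi_t(Z_t^k)+\psi_t(Z_t^{k-1})\big\rangle .$$
This is the change in regret caused by adding rung $k$ on $J$. Let $\mathcal C(J)$ be the set of blocks whose phase $k$ is completed and contained in $J$.

**Lemma 5.** *With $n=|J|$,*
$$\Delta_J\le\frac6\delta\Big(\eta_kn-\eta_{k+1}\sum_{Q\in\mathcal C(J)}|Q|\Big)+\ell^{14}\big(\xi n+P_Jn^{1-\sigma}\big).$$
*The last term can be omitted if all the $\psi_t$ are constant maps.*

*Proof.* Write $\eta=\eta_k$, $\mathcal E=\mathcal E_J$ and $X=Z^{k-1}$. Let $y=y^k$ and $u_t=\psi_t(X_t+y_t)-\psi_t(X_t)$ on $J$, both extended by zero. On $J$ we have $y=-\eta(Y-h)$. Lemma 2 and the bound $[h\mathbf 1_J]^2\le2n$ give
$$\sum_{t\in J}\langle h_t,y_t\rangle\le-\eta\mathcal E+\eta n,\qquad[y]\le\eta(\sqrt{\mathcal E}+\sqrt{2n}).$$
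We have $\|u_t\|\le K\|y_t\|$, and for $s<t$ in $J$,
$$\|u_t-u_s\|\le K\|y_t-y_s\|+2K\|X_t-X_s\|+2P_{[s,t]} .$$
By (E1), each lower rung has a single episode covering $J$. Lemma 4(b) therefore gives
$$\|X_t-X_s\|\le(\xi+2H\eta/M)|t-s|^\sigma .$$
Since $4H\sqrt\ell\le M$, Lemma 3 with $f=Ky$ yields
$$[u]\le K\eta(\sqrt{\mathcal E}+3\sqrt n)+2\xi\sqrt{\ell n}+4P_Jn^{1/2-\sigma}.$$
Apply Lemma 2 to $u$. By Lemma 4(c) and (1), the last two terms contribute at most $\ell^{14}(\xi n+P_Jn^{1-\sigma})$. They are not needed for constant maps, where $u=0$. The rest of $\Delta_J$ is at most
$$-\delta\eta\mathcal E+\eta n+3\eta\sqrt{n\mathcal E}\le-\frac\delta2\eta\mathcal E+\frac6\delta\eta n .\tag{5}$$

It remains to bound $\mathcal E$ from below. Suppose $\mathcal C(J)$ contains $r\ge1$ blocks of length $m$. Their phases of index $k$ are disjoint. On each of these phases, let $v_t$ be the unit vector in the direction of the phase's sum, and let $v_t=0$ elsewhere. Then $\sum_t\langle h_t,v_t\rangle\ge r\lambda m^{1-\sigma}$. Also,
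$$\sum_t\|v_t-v_{t-j}\|^2\le2\sum_t\|v_t-v_{t-j}\|\le4r\min(j,m),$$
so $[v]^2\le6rm^{1-\alpha}$ by (3). Lemma 2 now gives $\mathcal E\ge\kappa^2\lambda^2rm/6$. Averaging over the at most $2\ell$ values of $m$, we obtain
$$\mathcal E\ge\frac{\kappa^2\lambda^2}{12\ell}\sum_{Q\in\mathcal C(J)}|Q|\ge\frac{12M}{\delta^2}\sum_{Q\in\mathcal C(J)}|Q| .$$
The last step uses $(\delta\kappa\lambda)^2\ge\ell^{14}\ge144\ell M$. Substitute this into (5). $\square$

The parameters can be chosen consistently because the separation $M$ that we need grows linearly in $\lambda$, while the earnings grow quadratically.

## 5. Main Result

In Lemma 5, call $(6/\delta)\eta_k|J|$ the *charge* of $J$. Call $(6/\delta)\eta_{k+1}|Q|$ the *credit* of the completed phase $k$ of $Q$. We first show that over a whole instance, credits pay for almost everything. The quantity $\hat R_I$ always includes the delegated rounds.

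**Lemma 6.** *Consider an instance on $Q_0$, with last round $e$ and $P_{Q_0}\le1$.*

*(a) If the background is zero, then $\hat R_{Q_0}\le1+\ell^{16}(\|\psi_e(0)\|+P_{Q_0})|Q_0|^{1-\sigma}$.*

*(b) For any background, if every $\psi_t$ is the same constant $u\in W$, then $\hat R_{Q_0}\le\sum_{t\in Q_0}\langle h_t,x_t-u\rangle+|Q_0|/T$.*

*Proof.* We use induction on $|Q_0|$. Telescoping over the rungs gives
$$\hat R_{Q_0}=\sum_{t\in Q_0}\langle h_t,x_t-\psi_t(x_t)\rangle+\sum_{\text{episodes }J}\Delta_J+\sum_{\text{children }Q'}\hat R_{Q'} .\tag{6}$$
By the induction hypothesis, a child $Q'$ has regret at most $3\ell^{16}|Q'|^{1-\sigma}$. The children of one block $Q$ have distinct dyadic lengths, so their total regret is at most
$$9\ell^{16}|Q|^{1-\sigma}.\tag{7}$$
By (4), the credit of the last phase of $Q$ is at least $6M^2|Q|^{1-\sigma}$, which exceeds (7).

The total length of the episodes of rung $k+1$ is at most the total length of the blocks requesting it. Each such block completed phase $k$. The credits of those phases therefore cover all charges of rung $k+1$. No credit has been used twice. The only unpaid charge is that of rung $0$, which is $6|Q_0|/(\delta T^2)\le|Q_0|/T$. This proves (b).

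For (a), the last term of Lemma 5 sums to at most $\ell^{15}P_{Q_0}|Q_0|^{1-\sigma}$ over all rungs. Summation by parts and Lemma 4(a) bound the first sum in (6) by $\Lambda(\|\psi_e(0)\|+P_{Q_0})|Q_0|^{1-\sigma}$. $\square$

Inside an instance, some of the credits were earned before the interval of interest began. We show next that this affects only slow rungs.

**Lemma 7.** *Suppose the background satisfies $\|x_t\|\le2$ and $\xi\le|Q_0|^{-\sigma}$. Then every block $I\subseteq Q_0$ with $P_I\le1$ has $\hat R_I\le\tilde O(|I|^{1-\sigma})$.*

*Proof.* Pass to the innermost instance whose block contains $I$. It also satisfies the hypotheses, and each of its children that meets $I$ lies inside $I$. Write $n=|I|$ and $k_*=k(I)$.

Call a rung *old* if it has an episode that meets $I$ and starts before $I$. By (E1) and (E3), the old rungs form an initial segment of $\{0,\dots,k_*\}$, and each has one episode covering $I$. Let $X$ be the sum of the background and the old rungs. As in (6),
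$$\hat R_I=\sum_{t\in I}\langle h_t,X_t-\psi_t(X_t)\rangle+\sum_J\Delta_J+\sum_{\text{children }Q'\subset I}\hat R_{Q'},$$
where $J$ ranges over the episodes starting in $I$, truncated at the end of $I$. We bound the three sums in turn.

*Old rungs.* Each rung starts its episode at zero. Lemma 4(b), (E2) and (4) give, on $I$,
$$\|X_t\|\le2+\ell M^2H,\qquad\|X_t-X_s\|\le(1+2M^2H)\,n^{-\sigma}|t-s|^\sigma .$$
By Lemma 3, the sequence $X_t-\psi_t(X_t)$, restricted to $I$, has norm $[\,\cdot\,]$ at most $\tilde O(n^{1/2-\sigma})$. Lemmas 2 and 4(c) bound the first sum by $\tilde O(n^{1-\sigma})$.

*Episodes.* The last term of Lemma 5 sums to at most $2\ell^{15}n^{1-\sigma}$. Each rung $k\le k_*+1$ has total charge at most $(6/\delta)M^3n^{1-\sigma}$ on $I$.

Now let $k\ge k_*+2$. A request for rung $k$ that meets $I$ comes from a block with $k(Q)>k_*$, so $Q\subset I$. Phase $k-1$ of $Q$ lies in $I$, and rung $k-1$ is not old. The credit of that phase thus appears in our sum, and pays for the request as before.

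*Children.* Let $Q$ be a block with children inside $I$. If $k(Q)>k_*$, the credit of its last phase appears in our sum and covers (7).

If $Q\subseteq I$ and $k(Q)=k_*$, then (4) gives $|Q|^{1-\sigma}\le M|Q|n^{-\sigma}$. The blocks within $I$ have total length at most $(\ell+1)n$, so (7) sums to $\tilde O(n^{1-\sigma})$ over these $Q$.

Finally, at most $\ell$ blocks $Q$ strictly contain $I$. Each has at most $\ell$ children inside $I$, and each such child has regret at most $3\ell^{16}n^{1-\sigma}$. $\square$

**Theorem 8.** *Given $K\in[0,1)$ and $T$, there is a deterministic algorithm such that, for every interval $I$ and every sequence of $K$-contractions,*
$$R_I(\phi)\le\tilde O\Big(D\,(1+P_I/D)^\beta\,|I|^{1-\beta}\Big).$$
*For every fixed $K$-contraction it also satisfies*
$$R_{[1,T]}(\phi)\le D+\tilde O\big(\|\phi(0)\|\,T^{1-\beta}\big).$$
*It uses one projection and $\tilde O(d)$ amortized arithmetic operations per round.*

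*Proof.* If $\beta\le2/\ell$, then $n\le4n^{1-\beta}$ for all $n\le T$, and always playing the origin suffices. Otherwise run Algorithm 1 on $[1,T]$ with zero background. The second bound is Lemma 6(a).

For the first bound, split $I$ greedily into maximal intervals of path-length at most $1$, as in Theorem 7 of Cutkosky (2020). Each piece except the last, together with the step that follows it, has path-length greater than $1$. So there are $r\le1+P_I$ pieces, say of lengths $n_1,\dots,n_r$. Each is a union of $O(\ell)$ blocks. Lemma 7 and concavity give
$$R_I(\phi)\le\tilde O\Big(\sum_in_i^{1-\beta}\Big)\le\tilde O\big(r^\beta|I|^{1-\beta}\big).$$

At any time there are at most $\ell+1$ instances. Each maintains $O(\ell)$ running sums and $O(\ell)$ convolutions with a fixed kernel. Online convolution costs $O(\ell^2)$ amortized operations per coordinate and round (van der Hoeven, 2002). $\square$

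## 6. Lower Bounds

In this section $W$ is the unit ball of $\mathbb R^d$ and $\ell=\lceil\log_2T\rceil$. Learners may be randomized. Their guarantees need only hold in expectation, for losses and comparators fixed before the game.

We design short games in which some linear map of the learner's predictions earns a fixed multiple of whatever the learner earns. Low interval regret forces the learner to earn something in each game, and then the map earns more. The following lemma combines many such linear maps into one nonlinear map in low dimension. Thresholding along nearly orthogonal directions is used in a similar way by Feldman (2016).

**Lemma 9.** *Let $0<\varepsilon\le1$ and $d\ge m\cdot\min(q,\,C\varepsilon^{-6}\log2q)$, for an absolute constant $C$. There are linear isometries $E_1,\dots,E_q:\mathbb R^m\to\mathbb R^d$ with the following property. For any $m\times m$ matrices $U_i$ of norm at most $K\le1$, there is a $K$-Lipschitz map $\Phi:W\to W$ with*
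$$\|E_i^\top\Phi(w)-U_iE_i^\top w\|\le3\varepsilon\qquad\text{for all }i\text{ and all }w\in W .$$
*If the $U_i$ are orthogonal projections, then $\Phi$ is the gradient of a convex function on $\mathbb R^d$ that is minimized at $0$.*

*Proof.* Choose unit vectors $\nu_1,\dots,\nu_q$ with pairwise inner products at most $\varepsilon^3/4$ in absolute value. One can use orthonormal vectors in dimension $q$. Alternatively, by Hoeffding's inequality, one can use normalized random sign vectors in dimension $O(\varepsilon^{-6}\log2q)$. Let $E_iy=\nu_i\otimes y$.

For any set of at most $4/\varepsilon^2$ indices, Gershgorin's theorem shows that the operator $(y_i)\mapsto\sum_iE_iy_i$ has squared norm at most $1+\varepsilon$. In particular, a point $w\in W$ has $\|E_i^\top w\|>\varepsilon$ for at most $2/\varepsilon^2$ indices.

Let $\tau(y)=(\|y\|-\varepsilon)_+\,y/\|y\|$, with $\tau(0)=0$. This map is $1$-Lipschitz. Define
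$$\Phi(w)=\frac1{1+\varepsilon}\sum_iE_i\,\tau(U_iE_i^\top w).$$
For $w,w'\in W$, at most $4/\varepsilon^2$ terms of $\Phi(w)-\Phi(w')$ are nonzero. Applying the operator bound twice shows that $\Phi$ is $K$-Lipschitz on $W$. As $\Phi(0)=0$, it maps $W$ to $W$.

In $E_i^\top\Phi(w)$, the other indices contribute at most $\varepsilon/2$. Thresholding and rescaling each cause an error of at most $\varepsilon$. For projections, $\Phi$ is the gradient of $\frac1{2(1+\varepsilon)}\sum_i(\|U_iE_i^\top w\|-\varepsilon)_+^2$. $\square$

**Theorem 10.** *Divide the first $qn\le T$ rounds into $q$ segments of length $n$. Suppose a learner has regret at most $qA$ on these rounds against all comparator sequences that are constant on each segment. For an absolute constant $C$, the following hold.*

*(a) If $d\ge n$, then $A\ge\sqrt n$.*

*(b) Suppose $d\ge\min(qn,Cn^4\ell^{16})$, and the regret on $[1,T]$ against every fixed $K$-contraction is at most $B$. Then*
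$$A+\frac{2\ell^2B}{q}\ge\frac{n^{1-\beta}}{10\sqrt\ell}.$$

*(c) Suppose $d\ge\min(2qn,Cn^7\ell)$ and $A\le n/3$, and the regret on $[1,T]$ against every fixed proximal map is at most $B$. Then $B\ge qn/(120A)$.*

*Proof.* Each segment uses fresh independent uniform signs $r_1,\dots,r_n$, and we number its rounds $1,\dots,n$. Its loss in round $t$ depends only on $r_1,\dots,r_t$. Hence $w_t$ is independent of $r_t,\dots,r_n$. Losses after round $qn$ are zero. Note that $B\ge0$, as the all-zero loss sequence shows.

Let $\mathcal G=-\mathbb E\sum_{t\le T}\langle g_t,w_t\rangle$ be the learner's expected earnings. If the losses of each segment have a sum of norm at least $s$, then comparing with the best point in each segment gives
$$\mathcal G\ge q(s-A).\tag{8}$$

(a) Take $g_t=r_te_t$. Then $\mathcal G=0$ and $s=\sqrt n$. This also proves (b) for $K=0$.

(b) For $K>0$ we use fractionally integrated noise. The estimate below is a finite form of the bound of Helson & Szegő (1960) on the angle between past and future. Put
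$$\theta=\arcsin K,\qquad\theta'=(1-1/\ell)\theta,\qquad K'=\sin\theta',\qquad\gamma=2\theta'/\pi .$$
Then $1-\gamma\ge1/\ell$, and
$$K-K'=2\cos\Big(\frac{\theta+\theta'}2\Big)\sin\Big(\frac\theta{2\ell}\Big)\ge\frac K{2\ell^2}.$$

Let $\Gamma$ be the positive definite $n\times n$ Toeplitz matrix with symbol $|1-e^{i\omega}|^{-\gamma}$. Let $F$ be the upper triangular Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^{-\gamma}$. Since $\gamma<1$, both symbols are integrable. Their ratio is $e^{i\chi}$ with $|\chi|\le\theta'$, and $|1-e^{i\chi}\cos\theta'|\le K'$. By Cauchy–Schwarz,
$$|x^\top(\Gamma-F\cos\theta')y|\le K'\sqrt{(x^\top\Gamma x)(y^\top\Gamma y)} .$$
Write $\Gamma=LL^\top$ with $L$ lower triangular. Then $U=\mathrm{Id}-L^{-1}FL^{-\top}\cos\theta'$ has norm at most $K'$.

Let $S=\operatorname{diag}(r_1,\dots,r_n)$ and $\tilde g_t=SL^\top e_t/\sqrt{\Gamma_{11}}$. This is a unit vector depending only on $r_1,\dots,r_t$. In segment $i$, use the losses $g_t=E_i\tilde g_t$, and write $\tilde w_t=E_i^\top w_t$. Then
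$$\langle\tilde g_t,\tilde w_t-SUS\tilde w_t\rangle=\frac{\cos\theta'}{\sqrt{\Gamma_{11}}}\;e_t^\top FL^{-\top}S\tilde w_t .$$
The matrix $FL^{-\top}$ is upper triangular. So the right side is a fixed linear combination of the products $r_s\tilde w_{t,s}$ with $s\ge t$, and it has mean zero. In other words, the map $SUS$ earns exactly what the learner earns, in expectation.

Apply Lemma 9 with $\varepsilon=1/(60\ell^{5/2}\sqrt n)$ and $U_i=(K/K')SUS$, where $S$ holds the signs of segment $i$. The regret against $\Phi$ gives
$$B\ge(K/K'-1)\mathcal G-3\varepsilon qn,\qquad\text{so}\qquad\mathcal G\le2\ell^2(B+3\varepsilon qn).\tag{9}$$

It remains to bound $s^2=\mathbf 1^\top\Gamma\mathbf 1/\Gamma_{11}$. Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$, we have $\Gamma_{11}\le1/(1-\gamma)\le\ell$. For $|\omega|\le\pi/n$, the symbol of $\Gamma$ is at least $n^\gamma/\pi$, and $|\sum_{t\le n}e^{it\omega}|\ge2n/\pi$. Thus $\mathbf 1^\top\Gamma\mathbf 1\ge4n^{1+\gamma}/\pi^3$.

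As $1+\gamma\ge2(1-\beta)-1/\ell$, we get $s\ge n^{1-\beta}/(5\sqrt\ell)$. Combine this with (8) and (9), noting that $6\ell^2\varepsilon n\le n^{1-\beta}/(10\sqrt\ell)$.

(c) Set $\mu=2\sqrt2A/n\le1$ and $p=1/(6\mu^2n)=n/(48A^2)$. By (a), $p\le1/3$. In $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, put
$$v_t=r_te_t,\qquad\bar v=\frac1{\sqrt n}\sum_{t=1}^nv_t,\qquad\tilde g_t=\frac{\mu e_0+v_t}{\sqrt2}.$$
Embed these losses as in (b). Here $s\ge\mu n/\sqrt2=2A$, so $\mathcal G\ge qA$ by (8). Define
$$V=\frac13\Big(\sum_{t=1}^nv_tv_t^\top-\bar v\bar v^\top\Big)+aa^\top,\qquad a=\sqrt p\,e_0-\sqrt{2/3}\,\bar v .$$
The eigenvalues of $V$ are among $0$, $1/3$ and $p+2/3$, so they lie in $[0,1]$. Direct multiplication gives
$$V(\mu e_0+v_t)=-p(\mu e_0+v_t)+(p+\tfrac13)v_t .$$
Since $\mathbb E\langle v_t,\tilde w_t\rangle=0$, it follows that $\mathbb E\langle\tilde g_t,V\tilde w_t\rangle=-p\,\mathbb E\langle\tilde g_t,\tilde w_t\rangle$.

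For segment $i$, let $U_i$ project onto the eigenvectors of $V$ whose eigenvalues exceed an independent uniform threshold in $[0,1]$. Averaged over the threshold, $U_i$ equals $V$. Lemma 9 with $\varepsilon=1/(600n)$ gives a convex $f$ with $\nabla f=\Phi$.

For $w\in W$, the unconstrained proximal point $w'$ of $f$ satisfies $w'+\nabla f(w')=w$. Since $0$ minimizes $f$, we have $\|w'\|\le\|w\|$. So $w'$ is also the proximal point on $W$. Apply $E_i^\top$ and then $(\mathrm{Id}+U_i)^{-1}=\mathrm{Id}-U_i/2$ to this equation to get
$$\|E_i^\top(w-w')-\tfrac12U_iE_i^\top w\|\le3\varepsilon .$$
Therefore
$$B\ge\frac{p\,\mathcal G}2-3\varepsilon qn\ge\frac{qn}{96A}-\frac q{200}\ge\frac{qn}{120A}.\qquad\square$$

Part (b) shows that the first bound of Theorem 8 is optimal up to logarithmic factors when $d\ge T$. Given $0\le P\le T$, take $q=\lfloor P/2\rfloor+1$ and $n=\lfloor T/q\rfloor$. Then either a fixed contraction, or a comparator sequence of path-length at most $P$, forces regret $\tilde\Omega((1+P)^\beta T^{1-\beta})$.

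**Corollary 11.** *Fix $K\in(0,1)$ and $c>0$. There is a constant $c'$ such that the following holds for all large $T$ and all $d\ge\ell^{c'}$. Suppose a learner has ordinary regret at most $\ell^c\sqrt n$ on all intervals of every length $n$, or dynamic regret at most $\ell^c\sqrt{(1+P)T}$ for all $P$. Then its worst-case regret is at least $T/\ell^{c'}$ against $K$-contractions, and also against proximal maps.*

*Proof.* With $q=\lfloor T/n\rfloor$, either hypothesis allows $A=2\ell^c\sqrt n$. For contractions, use Theorem 10(b) with the least $n$ such that $n^{1/2-\beta}\ge40\ell^{c+1/2}$. For proximal maps, use Theorem 10(c) with $n=\lceil36\ell^{2c}\rceil$. In both cases $n$ is polylogarithmic in $T$. $\square$

The same use of Theorem 10(c) rules out dimension-free proximal regret $\tilde O(n^{1-c})$ on all intervals, for every fixed $c>0$.

## 7. Optimal Tradeoffs

Let $A$ be a nondecreasing function on $\{1,\dots,T\}$. We say that a learner *achieves $(A,B)$* for a class of maps if it has both of the following guarantees:

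* regret at most $A(n)$ against fixed points, on every interval of every length $n$;
* regret at most $B$ on $[1,T]$ against every fixed map in the class.

**Theorem 12.** *Fix $K\in[0,1)$, and consider the conditions*
$$B\ge T^{1-\beta},\qquad A(n)\ge\sqrt n,\qquad A(n)+nB/T\ge n^{1-\beta}\qquad(1\le n\le T).\tag{10}$$
*If they hold, then on any domain some learner achieves $(\tilde O(DA),\tilde O(DB))$ for $K$-contractions. Conversely, if $(A,B)$ is achieved on the unit ball with $d\ge T$, then (10) holds after multiplying $A$ and $B$ by $O(\log^{5/2}T)$.*

*Proof.* The converse follows from Theorem 10(a,b) with $q=\lfloor T/n\rfloor$. For the condition on $B$ alone, take $q=1$, $n=T$ and $A=B$.

For the upper bound, if $\beta\le2/\ell$ then $B\ge T/4$, and Theorem 1(b) suffices. Otherwise, for any power of two $N\le T$, we construct a learner that achieves
$$A_N(n)=\tilde O\big(\min(n,N)^{1-\beta}+\sqrt n\big),\qquad B_N=\tilde O(TN^{-\beta}).\tag{11}$$
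To see that this is enough, take the largest such $N$ with $N^{-\beta}\ge2B/T$, or $N=1$ if there is none. Then (10) and monotonicity give $A(n)\ge\frac12\min(n,N)^{1-\beta}$. Maximality of $N$ and $B\ge T^{1-\beta}$ give $TN^{-\beta}=O(B)$.

Run one instance of Algorithm 1 on each block of length $N$. Put $G=\Lambda N^{1-\sigma}$. On the $i$th block, use the background
$$x_t=b_i-\frac{\rho_i}G\sum_{s<t}h_s,\qquad(b_i,\rho_i)\in W\times[0,1],$$
where the sum runs within the block. By Lemma 4(a), $\|x_t\|\le2$ and
$$\|x_t-x_s\|\le(|t-s|/N)^{1-\sigma}\le N^{-\sigma}|t-s|^\sigma .$$
So Lemma 7 applies however $(b_i,\rho_i)$ is chosen. This gives $B_N$. It also bounds by $\tilde O(\min(n,N)^{1-\beta})$ the regret on the at most two instances that an interval covers only partly.

For whole instances, let $S_i=\sum h_t$ and $V_i=\sum\|h_t\|^2$ over block $i$. Then
$$\sum\langle h_t,x_t\rangle=G\,\langle m_i,(b_i,\rho_i)\rangle,\qquad m_i=\Big(\frac{S_i}G,\ \frac{V_i-\|S_i\|^2}{2G^2}\Big).$$
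Since $\|S_i\|\le G$ and $V_i\le N\le G^2$, we have $\|m_i\|^2\le(5\|S_i\|^2+V_i)/(4G^2)\le3/2$. Choose $(b_i,\rho_i)$ by running the algorithm of Theorem 1(b) on $W\times[0,1]$ with losses $m_i/2$.

Consider one or more consecutive instances covering at most $n$ rounds, and let $\Sigma=\sum_i\|S_i\|^2$ over them. By Lemma 6(b), for either $\rho\in\{0,1\}$, their regret against $u$ is at most
$$\tilde O\big(G+\sqrt{\Sigma+n}\big)+\rho\,\frac{n-\Sigma}{2G}.$$
If $\Sigma\le2n$, take $\rho=0$. Otherwise take $\rho=1$, and use $a\sqrt\Sigma-\Sigma/(4G)\le a^2G$ for the polylogarithmic factor $a$. In both cases the regret is $\tilde O(G+\sqrt n)$, which proves (11). $\square$

One consequence is that Theorem 8 must be given $K$. For fixed $K<K'$ and $d\ge T$, no learner attains its bounds for both constants, because condition (10) for $K'$ would fail by a power of $T$ at $n=\lfloor\sqrt T\rfloor$.

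**Theorem 13.** *Consider the conditions*
$$B\ge\sqrt T,\qquad A(n)\ge\sqrt n,\qquad A(n)\ge\min(n,T/B)\qquad(1\le n\le T).\tag{12}$$
*If they hold, then on any domain some learner achieves $(\tilde O(DA),\tilde O(DB))$ for proximal maps. Conversely, if $(A,B)$ is achieved on the unit ball with $d\ge2T$, then (12) holds after multiplying $A$ by $240$.*

*Proof.* The converse follows from Theorem 10(a,c) with $q=\lfloor T/n\rfloor$, and from Theorem 10(a) with $q=1$, $n=T$ and $A=B$.

For the upper bound, let $m=\max(1,\lfloor T/B\rfloor)\le\sqrt T$, and divide time into windows of $m^2$ rounds. Each window has a base point $b\in W$ and runs in stages $j=0,1,\dots$. Stage $j$ runs projected gradient descent from $b$ with step size $\gamma_j=2^j/T$. It is completed once the iterate is at distance at least $2m\gamma_j$ from $b$.

A stage with $2m\gamma_j>1$ is never completed. So there are at most $\ell+1$ stages, and all have $\gamma_j\le1/m$. The iterates of stage $j$ stay within $3m\gamma_j$ of $b$.

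We use the potential argument of Cai et al. (2025). Let $F(w)=\min_{p\in W}f(p)+\frac12\|p-w\|^2$, which is $1$-Lipschitz on $W$. If $p$ is the minimizer for $w$, and $w^+=\Pi(w-\gamma_jg)$, then
$$F(w^+)\le f(p)+\tfrac12\|p-w^+\|^2\le F(w)-\gamma_j\langle g,w-p\rangle+\gamma_j^2/2 .$$
Thus the proximal regret on any subinterval of a stage is at most $6m+m/2$. On any subinterval of a window it is $O(m\ell)$. On $[1,T]$ it is $\tilde O(T/m)=\tilde O(B)$.

Now let $S_j=(b-w_{\rm end})/\gamma_j$, where $w_{\rm end}$ is the iterate after the last update of stage $j$. The usual analysis of gradient descent bounds the regret of that stage against a point $u$ by
$$\frac{\|b-u\|^2-\|w_{\rm end}-u\|^2}{2\gamma_j}+\frac{\gamma_jm^2}2=\langle S_j,b-u\rangle-\frac{\gamma_j\|S_j\|^2}2+\frac{\gamma_jm^2}2 .$$
A completed stage has $\|S_j\|\ge2m$, so its negative term pays for the last term of the next stage. The regret of the window is therefore at most $\langle S,b-u\rangle+m^2/(2T)$, where $S=\sum_jS_j$ has norm at most $3m(\ell+1)$.

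Choose the base points by Theorem 1(b), applied to the rescaled vectors $S$. An interval of length $n$ contains at most $n/m^2$ whole windows and meets at most two others. Its regret is $\tilde O(m+\sqrt n)$, and it is also at most $n$. By (12), the smaller of these is $\tilde O(A(n))$. $\square$

## 8. Conclusion

Residual learning extends to comparators that depend on the learner's predictions. For a given $K<1$, one algorithm is parameter-free in $\|\phi(0)\|$ and satisfies
$$R_I(\phi)\le\tilde O\Big(D(1+P_I/D)^{\arccos(K)/\pi}\,|I|^{1/2+\arcsin(K)/\pi}\Big)$$
on every interval. In this setting adaptivity has a polynomial price, which Theorems 12 and 13 determine on high-dimensional balls. In particular, the proximal guarantee of gradient descent cannot be combined with dimension-free strong adaptivity.

Several questions remain. Our logarithmic factors are large, and we have not tried to optimize them. Our bounds do not adapt to the sizes of the gradients, and the main algorithm stores past gradients. It would be interesting to find the tradeoffs in every dimension, since the conflict already appears in dimension $\mathrm{polylog}(T)$. Finally, we treat one value of $K$ at a time, and the tradeoff among several values is open.
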